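# FACILITY LOCATION AND SET COVER BELOW THE LOGARITHMIC BARRIER WITH NOISY SAME-CLUSTER QUERIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Without the triangle inequality, Uncapacitated Facility Location (UFL) contains weighted Set Cover, and its best polynomial-time approximation ratio is logarithmic unless P = NP. We show that noisy pairwise predictions remove this barrier. Suppose that for every pair of clients we may ask whether a fixed optimal solution serves both from one facility. Each answer is persistent and is wrong independently with probability at most a known $\alpha<1/2$. For instances with $N$ clients and facilities, we give a polynomial-time algorithm with expected approximation ratio
$$O\Big(\log\frac1{1-2\alpha}+\log\log\log N\Big).$$
It needs no assumption on the costs or on the number and sizes of the optimal clusters. The analysis rests on a rounding theorem that bounds the loss in rounding a covering LP by the LP value of a sparse random sample of the elements. The ratio is tight up to a constant factor when $1-2\alpha$ is polynomially small, unless NP ⊆ BPP. It is also tight when $1-2\alpha$ is a sufficiently high power of $1/\log N$, under randomized ETH. Whether a constant ratio is possible for fixed $\alpha$ remains open. In contrast, cluster labels with any fixed rate of adversarial errors leave the logarithmic barrier in place, unless NP ⊆ BPP.

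## 1 INTRODUCTION

The approximability of facility location depends heavily on the connection costs. For metric costs the threshold is $1.463\ldots$ (Guha & Khuller, 1999); see Hajiaghayi et al. (2026) for matching algorithms and their recent history. For general costs the greedy algorithm loses a logarithmic factor (Hochbaum, 1982), and this is unavoidable already for Set Cover (Feige, 1998; Dinur & Steurer, 2014). Predictions therefore have the most to offer in the non-metric problem.

Same-cluster queries were introduced by Ashtiani et al. (2016) and studied with persistent noise by Mazumdar & Saha (2017). Ailon et al. (2018) used them to approximate Euclidean $k$-means. Our starting point is Anonymous (2026), who obtain a $(1+\varepsilon)$-approximation for metric UFL from such queries. Their analysis uses the triangle inequality and needs each of the $k$ optimal clusters to contain $\Omega(k)$ clients.

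Those approximation algorithms first recover clusters and then choose centers. Recovery has a limited reach. Among $n$ points, efficient methods find clusters of size roughly $\sqrt n$ or more, and going much lower runs into the planted clique problem (Del Pia et al., 2022; Mukherjee et al., 2023). A client in a cluster of ten has nine true partners and about $\alpha n$ false ones.

This paper shows that the oracle is useful for optimization however small the clusters are.

### 1.1 Problem Setting

An instance has facilities $\mathcal F$, clients $\mathcal C$, opening costs $f_i\ge0$, and arbitrary connection costs $d(i,u)\in[0,\infty]$. We seek $S\subseteq\mathcal F$ minimizing
$$\mathrm{cost}(S)=\sum_{i\in S}f_i+\sum_{u\in\mathcal C}\min_{i\in S}d(i,u).$$
We assume that the optimum $\mathrm{OPT}$ is finite and that $N=|\mathcal F|+|\mathcal C|$ exceeds a large constant. Weighted Set Cover is the case $d(i,u)\in\{0,\infty\}$.

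### 1.2 Prediction Model and Our Contributions

Fix an optimal solution and an optimal assignment of clients to its facilities. The clients assigned to one facility form a *cluster*. Let $\sigma(u,v)=1$ if $u$ and $v$ share a cluster, and $\sigma(u,v)=-1$ otherwise.

**Noisy pairwise queries.** The oracle returns $\Pi(u,v)\in\{-1,1\}$, which differs from $\sigma(u,v)$ with probability at most $\alpha$, independently over unordered pairs. The error probability may depend on the pair, and repeating a query returns the same answer. This is model (M2) of Anonymous (2026). We write $\gamma=1-2\alpha$. The algorithm knows $\gamma$ and may query all pairs.

**Theorem 1.** *Given a pairwise oracle with error rate at most $\alpha<1/2$, a randomized polynomial-time algorithm finds a solution to non-metric UFL of expected cost*
$$O\big(\log(1/\gamma)+\log\log\log N\big)\cdot\mathrm{OPT}.$$

Thus an oracle that errs 49% of the time improves the ratio for weighted Set Cover from $\Theta(\log N)$ to $O(\log\log\log N)$. We know of no earlier sublogarithmic ratio in this model.

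For unweighted Set Cover with sets of size at most $s$, and fixed $s$ and $\gamma$, Theorem 3 gives ratio $O(\log(1/\gamma)+\log\log s)$. Without predictions, ratio $\ln s-O(\ln\ln s)$ is NP-hard (Trevisan, 2001). Section 6 gives lower bounds for small $\gamma$ and for label predictions. We do not know whether the term $\log\log\log N$ is necessary.

The closest result for Set Cover is due to Aamand et al. (2025). In their model every element–set incidence supplies an independent, $\varepsilon$-correlated bit saying whether that set is in the optimum, and they obtain ratio $O(\log(1/\varepsilon))$. There a majority vote classifies each large set. Our oracle never refers to a set, and its answer on one pair is shared by all the sets containing that pair. Antoniadis et al. (2025) instead assume a predicted solution whose errors have small weight.

**Approach.** We try to build a cheap fractional solution that is *spread*, meaning that no group of clients is served together too often. Such a solution certifies that LP rounding loses little. If the attempt is expensive, then the overused groups that obstruct it must overlap heavily with true clusters. These groups are few enough to be tested reliably, even when they have only $\mathrm{poly}(\log\log N)$ members. We merge clients that are found to belong together and try again. The algorithm may finish without ever learning a whole cluster.

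## 2 PRELIMINARIES

For a vector $w$ and a set $X$, let $w(X)=\sum_{u\in X}w_u$. Similarly, $d(i,X)=\sum_{u\in X}d(i,u)$.

**Views.** We consult the oracle in several adaptive rounds. To keep its answers usable, we read it only through additional noise, as in randomized response (Warner, 1965). Fix *weights* $\eta_1,\eta_2,\ldots>0$ with sum at most $\gamma/4$. The $j$-th *view* is $G_j(u,v)=\Pi(u,v)\xi_j(u,v)$, where the $\xi_j(u,v)$ are independent signs of mean $\eta_j$.

**Lemma 1.** *Conditioned on $G_1,\dots,G_{j-1}$, the entries of $G_j$ are independent over unordered pairs, and $\sigma(u,v)\,\mathbb E\,G_j(u,v)\ge\eta_j\gamma/2$.*

We call the next unused view *fresh*, with *bias* $\beta=\eta_j\gamma/2$. Statements about it are conditional on the earlier views. The *vote* of a client set $Q$ on a client $u$ is $\sum_{v\in Q\setminus\{u\}}G(u,v)$.

**Lemma 2.** *Suppose $|Q|\ge4$ and a cluster $C$ contains at least $(1-\beta/4)|Q|$ members of $Q$. In a fresh view of bias $\beta$, the test "the vote on $u$ is positive" decides whether $u\in C$ with error probability at most $e^{-\beta^2|Q|/32}$.*

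**Sparse instances.** Let $s\ge16$ be an integer. An *$s$-sparse instance* consists of:

- a set $V\subseteq\mathcal C$ of $n$ clients, with prices $p_u\in[1,s]$;
- at most $N$ facilities, with costs $f_i\in[1,s]$ and lists $\Gamma_i\subseteq V$ of size at most $s$;
- connection costs $d'(i,u)\in[0,p_u]$, with $d'(i,u)=p_u$ for $u\notin\Gamma_i$.

A solution is a partition of $V$, where a part $X$ costs
$$c(X)=\min\Big\{p(X),\ \min_i\big(f_i+d'(i,X)\big)\Big\}.$$
The benchmark is $\mathrm{Ref}=\sum_C c(C\cap V)$, summed over the clusters. The function $c$ is monotone, and $|X|/s\le c(X)\le s|X|$ because $f_i+d'(i,X)\ge1+(|X|-s)^+$. Consequently
$$n/s\le\mathrm{Ref},\qquad\text{and every solution costs at most }s^2\,\mathrm{Ref}.\tag{1}$$

## 3 LARGE CLUSTERS

We first reduce UFL to sparse instances. The reduction uses the fact that a cluster can be recovered once it occupies enough of a known set. Sharper forms of this fact appear in the recovery literature cited above. We include a short proof, following the semidefinite approach of Guédon & Vershynin (2016).

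**Lemma 3.** *Suppose we have two fresh views of bias $\beta$ and at most $N^2$ nonempty client sets. Let $L=\lceil1000\beta^{-2}\ln N\rceil$. With probability at least $1-N^{-5}$, a polynomial-time procedure outputs only entire clusters, and outputs every cluster $C$ such that $|C\cap A|\ge L|A|^{3/4}$ for some given set $A$.*

To produce suitable sets we use greedy augmentation (Guha & Khuller, 1999) with a decreasing threshold. Each client has a price $p_u$ at which it can be served on its own, given the facilities already paid for. Its *gain* from facility $i$ is $g_i(u)=(p_u-d(i,u))^+$.

Let $J=\lceil\log_2N\rceil$. We use $2(J+1)$ views of weight $\gamma/(16(J+1))$, with $L$ as in Lemma 3 for their bias. Put $\Lambda=L^4$, let $H$ be the least power of two with $H\ge(11\Lambda)^4$, and put $s=4H^2$.

---
**Algorithm 1** Reduction to Sparse Instances

1. Set $D\leftarrow\mathcal C$ and $p_u\leftarrow\min_i(f_i+d(i,u))$ for all $u$.
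2. For $\lambda=2^J\Lambda,\ 2^{J-1}\Lambda,\ \dots,\ \Lambda$:
   - (a) While some $i$ has $\sum_{u\in D}g_i(u)>\lambda f_i$, open $i$ and set $p_u\leftarrow\min\{p_u,d(i,u)\}$ for all $u$.
   - (b) Apply Lemma 3 to the nonempty sets $A_{i,h}=\{u\in D:g_i(u)>f_i/h\}$, for $i\in\mathcal F$ and powers of two $1\le h\le4^J$.
   - (c) Serve each returned set $C\subseteq D$ by a facility minimizing $f_i+d(i,C)$, and delete $C$ from $D$.
3. Let $\Gamma_i=\{u\in D: g_i(u)>f_i/H,\ d(i,u)\le p_u/2\}$. Set $d'(i,u)=d(i,u)$ for $u\in\Gamma_i$, and $d'(i,u)=p_u$ otherwise.
4. Serve the clients of price zero for free. For each nonempty bucket $\{u\in D:(2H)^j\le p_u<(2H)^{j+1}\}$, $j\in\mathbb Z$, output the instance on that bucket and the facilities whose lists meet it. Measure its costs in units of $(2H)^j/2$.
---

**Lemma 4.** *Algorithm 1 outputs $s$-sparse instances with $s=(\gamma^{-1}\log N)^{O(1)}$. Any solutions of these instances complete a UFL solution for at most their total cost. With probability at least $1-N^{-4}$, the algorithm pays $O(\mathrm{OPT})$ and the benchmarks sum to at most $3\,\mathrm{OPT}$ in the original units.*

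Greedy rounding of these instances would lose $O(\log s)$. The next two sections reduce the dependence on $s$ exponentially.

## 4 ROUNDING FROM A RANDOM SAMPLE

This section uses no predictions. Let $\mathcal T$ be a downward-closed family of subsets of an $n$-element set $V$. Assume that it contains all singletons and that its members have size at most $s$. Let $c\ge0$ be a monotone cost on $\mathcal T$ with $c(\{u\})\le W$ for all $u$.

Write $\mathrm{LP}(U)$ for the least cost $c(y)=\sum_Ty_Tc(T)$ of a fractional cover of $U$. This function is monotone and subadditive. By duality,
$$\mathrm{LP}(U)=\max_{w\in P}w(U),\qquad P=\{w\ge0:\ w(T)\le c(T)\text{ for all }T\in\mathcal T\}.$$
Trimming sets turns a fractional cover of $U$, at no extra cost, into a *fractional partition*: one that uses only subsets of $U$ and covers each element exactly once. Let $U_q$ contain each element of $U$ independently with probability $q$.

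---
**Algorithm 2** Rounding by Re-solving

1. Set $U\leftarrow V$.
2. While $U\ne\emptyset$: compute an optimal fractional partition $y$ of $U$, draw a nonempty $T$ with probability proportional to $y_T$, output $T$, and set $U\leftarrow U\setminus T$.
---

We want $\mathrm{LP}(U)$ to fall in proportion to the density of $U$. This holds approximately for any fixed linear function of $U$, but $\mathrm{LP}$ is a maximum of too many linear functions for a union bound. The next lemma replaces them by a small family.

**Lemma 5.** *Let $W=1$, let $1/\delta$ be a positive integer, and let $0<q\le\delta/2$. There is a family $\mathcal W\subseteq[0,1]^V$ such that:*

1. *$\ln|\mathcal W|\le(2qn/\delta)\ln(e/(2q))$;*
2. *every $\phi\in\mathcal W$ has $\phi(V)\le\mathbb E\,\mathrm{LP}(V_q)/q$;*
3. *for every $w\in P$, some $\phi\in\mathcal W$ has $w_u\le\phi_u+2\delta$ for all $u$.*

This is an LP analogue of the hypergraph container lemma (Balogh et al., 2015; Saxton & Thomason, 2015). The idea of building a short fingerprint with a potential defined by a random subset comes from Theorem B of Campos & Samotij (2024).

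**Theorem 2.** *Let $0<\varepsilon\le1/2$ and $0<q\le(\varepsilon/s)^{10}$. Suppose $0<A\le B$, $\mathrm{LP}(V)\le A$, and $\mathbb E\,\mathrm{LP}(V_q)\le qB$. Then Algorithm 2 has expected cost at most*
$$A\big(1+\ln(B/A)\big)+O(\varepsilon Wn).$$

To bound $B$ we use spread solutions. For a nonempty set $K$, let $y[K]=\sum_{T\supseteq K}y_T$. Call $y$ *$\theta$-spread* if $y[K]\le\theta^{|K|-1}$ for all such $K$.

**Lemma 6.** *If $y$ is a $\theta$-spread fractional partition of $U$ and $s\theta\le q$, then*
$$\mathbb E\,\mathrm{LP}(U_q)\le q\Big(c(y)+W|U|\sqrt{2s\theta/q}\Big).$$

With $A=B$, these two statements give a covering theorem of Frankl–Rödl–Pippenger type (Frankl & Rödl, 1985; Kahn, 1996). We need the case $B\gg A$: a spread solution may be expensive, because only the logarithm of its relative cost enters the ratio.

## 5 SMALL CLUSTERS

Consider an $s$-sparse instance on $n$ clients. Define
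$$R=\lceil64\ln s\rceil,\quad W=s2^R,\quad \varepsilon=\frac1{sW},\quad q=\Big(\frac\varepsilon s\Big)^{10},\quad\theta=\frac{q\varepsilon^2}{2s}.$$
We use $2R$ views of weight $\gamma/(16R)$, which have bias $\beta=\gamma^2/(32R)$. Put
$$\kappa=\beta^3/64,\qquad b=\lceil\kappa^{-1}\ln(s/\theta)\rceil=O(\gamma^{-6}\log^4s),\qquad r=b^2\lceil\sqrt{\ln N}\rceil .$$

The algorithm maintains a partition of the clients into *atoms*, each either active or retired. Every atom has an arbitrary representative client, and views are read on representatives. The cost of a set of atoms is the cost of its union.

A set of atoms is *local* if it is a single atom or if all its atoms meet a common list $\Gamma_i$. Local sets have at most $s$ atoms, and their subsets are local. Given weights $y$, a nonempty set $K$ of atoms is *tight* if $y[K]=\theta^{|K|-1}$. In particular, a single atom is tight when it is fully covered.

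---
**Algorithm 3** Sparse Instances with Pairwise Predictions

Start with every client as an active atom. Repeat steps 1–4 for $R$ rounds, stopping early if the number $a$ of active atoms is at most $n/s^2$. These steps involve only active atoms.

1. **Pack.** Set $y\leftarrow0$. While fewer than $a/2$ atoms are tight, consider the nonempty local sets $T$ with $|T|\le r$ and no tight subset. Choose one minimizing $c(T)/|T|$, and raise $y_T$ until a subset of $T$ becomes tight.
2. **List.** Call distinct atoms $u,v$ *linked* if $y[\{u,v\}]\ge\theta^b$. A *candidate* is a local set that
   - (i) is tight and has between $b$ and $r$ atoms, or
   - (ii) consists of an atom and $b^2-1$ atoms linked to it, or
   - (iii) has exactly $r$ atoms.
3. **Test.** Take a fresh view. A candidate $K$ *passes* if the view has positive sum across every split of $K$ into two parts of at least $\beta|K|/4$ atoms each. Choose a maximal family of disjoint passing candidates, and let $M$ be its union.
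4. **Retire or merge.** If $|M|<a/4$, retire the tight atoms. Otherwise take a fresh view and let each chosen candidate vote on each of its own atoms. Within each chosen candidate, pair up the atoms with positive votes, leaving at most one over, and merge each pair.

Finally, run Algorithm 2 on all atoms, with $\mathcal T$ the family of sets of at most $s$ atoms.

---

The packing step resembles the maximal degree-constrained subhypergraph in Proposition 1.1 of Campos & Samotij (2024). Its role here is to limit the number of tests. There are at most $3ne^{\kappa j^2}$ candidates of size $j$, whereas a test on $j$ atoms errs with probability at most $e^{-3\kappa j^2}$.

**Theorem 3.** *On an $s$-sparse instance, using fresh views of total weight at most $\gamma/8$, Algorithm 3 has expected cost $O(\log(1/\gamma)+\log\log s)\cdot\mathrm{Ref}$. Its running time is polynomial in the input size and in $\exp(\gamma^{-12}(\log s)^9\sqrt{\log N})$.*

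Unweighted Set Cover with sets of size at most $s$ is already $s$-sparse. Take $p_u=f_i=1$, let the lists be the sets, and put $d'=0$ on the lists. For general UFL, Theorem 1 follows by combining Lemma 4 with Theorem 3.

## 6 LOWER BOUNDS

We use the following form of the hardness of Set Cover.

**Lemma 7** (Dinur & Steurer, 2014). *There are constants $c_0,c_1>0$ and a polynomial-time reduction with the following property. It maps a 3-SAT formula on $v$ variables to an integer $k$ and an unweighted Set Cover instance with $m$ elements and sets in total, where $v\le m\le v^{c_1}$. If the formula is satisfiable, $k$ sets suffice. Otherwise at least $c_0k\ln m$ sets are needed.*

The first bound shows that Theorem 1 is tight for weak oracles.

**Theorem 4.** *There are constants $c_2,c_3>0$ such that no polynomial-time algorithm for Set Cover with a pairwise oracle has expected ratio $c_2\ln(1/\gamma)$ in either of these cases:*

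1. *$\gamma=N^{-x}$ for a fixed $x\in(0,1]$, unless NP ⊆ BPP;*
2. *$\gamma=(\ln N)^{-x}$ for a fixed $x\ge c_3$, unless randomized ETH fails.*

The second bound concerns model (M1) of Anonymous (2026). There the predictor gives a partition $C'_1,\dots,C'_k$ that is otherwise arbitrary, subject to $|C'_t\cap C_t|\ge(1-\alpha)\max\{|C'_t|,|C_t|\}$ for the clusters $C_1,\dots,C_k$. In the metric problem this yields ratio $1+O(\alpha)$ for small $\alpha$. Without a metric it is far weaker than the pairwise oracle.

**Theorem 5.** *For every fixed $\alpha>0$, no polynomial-time algorithm for Set Cover with such a label predictor has expected ratio $c_2\ln N$, unless NP ⊆ BPP.*

## AI USE STATEMENT

This manuscript, including its proofs, was produced by an AI model.

## A PROOF OF LEMMA 1

Different pairs use independent randomness, so they remain independent after conditioning. Fix a pair and let $Y=\sigma\Pi$. The log-odds of $Y=1$ start at $2\operatorname{artanh}(\mathbb EY)\ge2\gamma$. Observing view $l$ changes them by at most $2\operatorname{artanh}\eta_l\le\frac{32}{15}\eta_l$, since $\eta_l\le1/4$.

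The conditional mean of $Y$ is therefore at least $\tanh(11\gamma/15)\ge\gamma\tanh(11/15)\ge\gamma/2$. Multiplying by the independent sign $\xi_j$ multiplies this mean by $\eta_j$. □

## B PROOF OF LEMMA 2

If $u\in C$, the vote has mean at least $\beta(\frac34|Q|-1)-\frac\beta4|Q|\ge\frac\beta4|Q|$. If $u\notin C$, its mean is at most $-\frac34\beta|Q|+\frac\beta4|Q|=-\frac\beta2|Q|$. The vote is a sum of at most $|Q|$ independent signs, so Hoeffding's inequality gives the bound. □

## C PROOF OF LEMMA 3

Fix a given set $A$ and let $m=|A|$. Let $G$ be the first view restricted to $A$, with zero diagonal, and let $E=G-\mathbb EG$. For a unit vector $x$, Hoeffding's inequality gives $\Pr[|x^\top Ex|>t]\le2e^{-t^2/4}$. A $1/4$-net of size $9^m$ then shows that $\|E\|\le16\sqrt{m\ln N}$, except with probability $2\cdot9^mN^{-16m}\le N^{-15}$. Assume this bound.

Compute a matrix $X$ that maximizes $\langle G,X\rangle$, up to additive error 1, among positive semidefinite matrices with unit diagonal and entries in $[0,1]$. The same-cluster indicator matrix $X^*$ is feasible. Both matrices have trace $m$, so in the entrywise $\ell_1$ norm,
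$$\beta\|X^*-X\|_1\le\langle\mathbb EG,X^*-X\rangle\le1+2m\|E\|\le33m^{3/2}\sqrt{\ln N}.$$
With $\ell=Lm^{3/4}$, this implies
$$\|X^*-X\|_1\le\beta\ell^2/400.\tag{2}$$

For $v\in A$ let $Q_v=\{u\in A:X_{uv}\ge1/2\}$. Accept $Q_v$ if $|Q_v|\ge\ell/2$ and $\sum_{u,u'\in Q_v}(1-X_{uu'})\le\beta|Q_v|^2/8$. For each accepted set, output the clients of $\mathcal C$ on which its vote in the second view is positive.

*Only clusters are output.* By (2), at most $\beta|Q_v|^2/4$ ordered pairs of an accepted set lie in different clusters. If $x_C$ is the fraction of $Q_v$ in cluster $C$, then $\max_Cx_C\ge\sum_Cx_C^2\ge1-\beta/4$. By Lemma 2, each vote errs with probability at most $e^{-\beta^2L/64}\le N^{-15}$. There are at most $N^4$ votes in total.

*Large clusters are output.* Suppose $z=|C\cap A|\ge\ell$. By (2), some row $v\in C\cap A$ has $\ell_1$ error at most $\beta z/400$. Then $Q_v$ and $C\cap A$ differ in at most $\beta z/200$ clients, so $|Q_v|\ge0.99z$. Moreover,
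$$\sum_{u,u'\in Q_v}(1-X_{uu'})\le\frac{\beta z^2}{400}+2|Q_v|\frac{\beta z}{200}\le\frac{\beta|Q_v|^2}8 .$$
Hence $Q_v$ is accepted and its votes identify $C$. A union bound over all sets and votes finishes the proof. □

## D PROOF OF LEMMA 4

Prices only decrease, so $g_i(u)\le f_i$ at all times. Each client can always be served at additional cost $p_u$. A part $X$ of a sparse solution can therefore be served at additional cost $c(X)$. An opened facility has zero gains, so step 2(a) terminates after at most $N$ openings. After that step, $|A_{i,h}|\le\lambda h$.

**Sparsity.** We have $|\Gamma_i|\le\Lambda H\le s$. For $u\in\Gamma_i$,
$$f_i/H<p_u\le2g_i(u)\le2f_i.$$
Thus $\Gamma_i$ meets at most two buckets. In the units of a bucket, prices lie in $[2,4H)$, and its facilities have $f_i\in[1,4H^2]$. Each output is therefore $s$-sparse.

**Cost.** With probability at least $1-N^{-4}$, all calls to Lemma 3 succeed. Assume they do, so that $D$ is always a union of clusters. Consider the end of the phase with threshold $\lambda$, and a remaining cluster $C$ with optimal facility $i$. For every power of two $h\ge1$,
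$$|\{u\in C:g_i(u)>f_i/h\}|\le L(\lambda h)^{3/4}.$$
This follows from Lemma 3 if $h\le4^J$, and from $|C|\le N$ otherwise. Group the gains into intervals $(f_i/2h,f_i/h]$. For every power of two $h_0\ge1$ we get
$$\sum_{u\in C:\ g_i(u)\le f_i/h_0}g_i(u)\le\sum_{h=h_0,2h_0,\dots}\frac{f_i}hL(2\lambda h)^{3/4}\le11L\lambda^{3/4}h_0^{-1/4}f_i.\tag{3}$$
Since $p_u\le d(i,u)+g_i(u)$, the case $h_0=1$ shows that $p(D)\le11L\lambda^{3/4}\mathrm{OPT}$ at the end of the phase.

Opening $i$ in step 2(a) lowers $p(D)$ by more than $\lambda f_i$. Initially $p(D)\le N\cdot\mathrm{OPT}$, so the openings of the first phase cost at most $\mathrm{OPT}$. Those of a later phase with $\lambda=2^j\Lambda$ cost at most
$$11L(2\lambda)^{3/4}\mathrm{OPT}/\lambda\le19\cdot2^{-j/4}\,\mathrm{OPT}.$$
These terms sum to $O(\mathrm{OPT})$. Step 2(c) costs at most $\mathrm{OPT}$ over all phases.

**Benchmarks.** For $\lambda=\Lambda$ and $h_0=H$, the right side of (3) is at most $f_i$. A client of $C\setminus\Gamma_i$ has either $g_i(u)\le f_i/H$ or $p_u<2d(i,u)$. Hence $d'(i,C)\le f_i+2d(i,C)$.

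Use facility $i$ for $C$ in the at most two buckets that meet $\Gamma_i$, and use prices in the others. Then $C$ contributes at most $3f_i+2d(i,C)$ to the benchmarks. Summing over clusters gives at most $3\,\mathrm{OPT}$. □

## E PROOF OF LEMMA 5

Write $Z=V_q$. For $z\in P$ define
$$\Phi_z(U)=\max\{w(U):w\in P,\ w\ge z\},\qquad \phi^z_u=\mathbb E\big[\Phi_z(Z\cup\{u\})-\Phi_z(Z\setminus\{u\})\big].$$
Since $P\subseteq[0,1]^V$, we have $\phi^z\in[0,1]^V$. Put $x=2q/\delta\le1$. Let $\mathcal W$ consist of the vectors $\phi^z$ for which $z\in P$ has at most $xn$ nonzero coordinates, all multiples of $\delta$.

*Part 1.* We have $|\mathcal W|\le\sum_{j\le xn}\binom nj\delta^{-j}\le(e/(x\delta))^{xn}$.

*Part 2.* If $w$ attains $\Phi_z(Z)$, then $\Phi_z(Z)-\Phi_z(Z\setminus\{u\})\le w_u$ for each $u\in Z$. Summing over $u\in Z$ and taking expectations gives
$$q\,\phi^z(V)\le\mathbb E\Phi_z(Z)\le\mathbb E\,\mathrm{LP}(Z).$$

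*Part 3.* Round $w$ down to multiples of $\delta$, obtaining $\bar w\in P$. Start from $z=0$. While some $u$ has $\bar w_u>\phi^z_u+\delta$, replace $z$ by the vector $z'$ obtained by setting coordinate $u$ to $\bar w_u$. Throughout, $z\le z'\le\bar w$, so both vectors lie in $P$ and $\Phi_z\ge\Phi_{z'}$.

A maximizer for $\Phi_{z'}(Z\setminus\{u\})$ has $u$-th coordinate at least $\bar w_u$. Therefore
$$\Phi_z(Z\cup\{u\})\ge\Phi_{z'}(Z\setminus\{u\})+\bar w_u,$$
and so
$$\mathbb E\big[\Phi_z(Z\setminus\{u\})-\Phi_{z'}(Z\setminus\{u\})\big]\ge\bar w_u-\phi^z_u>\delta .$$
The set $Z\setminus\{u\}$ has the law of $Z$ conditioned on $u\notin Z$. Since $\Phi_z\ge\Phi_{z'}$ everywhere, the step lowers the potential $\mathbb E\Phi_z(Z)$ by more than $(1-q)\delta\ge\delta/2$.

This potential is nonnegative and starts at no more than $qn$. The process thus stops within $xn$ steps. Its final $z$ satisfies $\phi^z\in\mathcal W$ and $w_u\le\phi^z_u+2\delta$ for all $u$. □

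## F PROOF OF THEOREM 2

Scale so that $W=1$. Run the algorithm in continuous time, selecting each set $T$ at rate $y_T$, and let $U_t$ be the uncovered set at time $t$. The distribution of the output is unchanged, and the expected cost equals $\int_0^\infty\mathbb E\,\mathrm{LP}(U_t)\,dt$. Each uncovered element is covered at rate exactly 1, so $\mathbb E|U_t|=ne^{-t}$.

Fix $\phi\in[0,1]^V$ and $\nu>0$, and let $Y_t=\exp(\nu e^t\phi(U_t))$. In state $U$ we have $\sum_Ty_T\phi(T)=\phi(U)$ and $\sum_Ty_T\phi(T)^2\le sn$. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$, the drift of $Y_t$ is
$$Y_t\Big(\nu e^t\phi(U)+\sum_Ty_T\big(e^{-\nu e^t\phi(T)}-1\big)\Big)\le Y_t\,\frac{\nu^2e^{2t}sn}2 .$$
Integrating gives $\mathbb EY_t\le\exp(\nu\phi(V)+\nu^2e^{2t}sn/4)$. Equivalently, for all $\mu>0$,
$$\mathbb E\exp\Big(\mu\big(\phi(U_t)-e^{-t}\phi(V)\big)\Big)\le e^{\mu^2sn/4}.$$

Take $\mathcal W$ from Lemma 5 with $\delta=1/\lceil\varepsilon^{-2}\rceil$. Sum the last bound over $\mathcal W$, apply Jensen's inequality, and optimize over $\mu$. This yields
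$$\mathbb E\max_{\phi\in\mathcal W}\big(\phi(U_t)-e^{-t}\phi(V)\big)\le\sqrt{sn\ln|\mathcal W|}=O(\varepsilon^2n).$$
The last step uses $\ln|\mathcal W|=O(\varepsilon^{-2}q^{3/5}n)$ and $q\le(\varepsilon/s)^{10}$. Parts 2 and 3 of Lemma 5 now give
$$\mathbb E\,\mathrm{LP}(U_t)\le e^{-t}B+O(\varepsilon^2n).$$

We also have $\mathrm{LP}(U_t)\le A$. Use these two bounds for $t\le\ln(1/\varepsilon)$, and $\mathrm{LP}(U_t)\le|U_t|$ afterwards. The expected cost is at most
$$\int_0^\infty\min\{A,e^{-t}B\}\,dt+O(\varepsilon n)=A\big(1+\ln(B/A)\big)+O(\varepsilon n).\qquad\square$$

## G PROOF OF LEMMA 6

Give weight $y_Tq^{1-|T|}$ to each $T\subseteq U_q$. The expected cost is $q\,c(y)$. Conditioned on $u\in U_q$, the coverage $Y_u$ of $u$ has mean 1, and
$$\mathbb EY_u^2=\sum_{T,T'\ni u}y_Ty_{T'}q^{1-|T\cap T'|}\le\sum_{T\ni u}y_T\sum_{K:\ u\in K\subseteq T}y[K]\,q^{1-|K|}\le\Big(1+\frac\theta q\Big)^s\le1+\frac{2s\theta}q.$$
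Thus $\mathbb E(1-Y_u)^+\le\sqrt{2s\theta/q}$. Cover each deficit with the singleton $\{u\}$. The expected additional cost is at most $q|U|W\sqrt{2s\theta/q}$. □

## H PROOF OF THEOREM 3

The *color* of an atom is the cluster of its representative. An atom is *pure* if it lies inside one cluster.

**Step 1: comparison with the benchmark.** Any collection $\mathcal P$ of pure atoms has two properties:

- (a) It can be partitioned into monochromatic local sets of total cost at most $\mathrm{Ref}$.
- (b) $\sum_{u\in\mathcal P}c(\{u\})\le\mathrm{Ref}+s|\mathcal P|$.

To see this, fix a cluster $C$. If $c(C\cap V)=p(C\cap V)$, take its atoms in $\mathcal P$ as singletons, for both (a) and (b). Otherwise $c(C\cap V)=f_i+d'(i,C\cap V)$ for some $i$. For (a), group the atoms that meet $\Gamma_i$ into one set. Each other atom $u$ is a singleton of cost at most $p(u)=d'(i,u)$. For (b), use $c(\{u\})\le s+d'(i,u)$.

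**Step 2: there are few candidates.** Fix a round. Its packing $y$ is $\theta$-spread, so $\sum_Ty_T|T|\le a\le n$. Recall that $s/\theta\le e^{\kappa b}$. Every candidate has size $j\ge b$, and we count each type.

- (i) Since $\sum_{|K|=j}y[K]\le ns^j$, there are at most $n(s/\theta)^j\le ne^{\kappa j^2}$ tight sets of size $j$.
- (ii) Since $\sum_{v\ne u}y[\{u,v\}]\le s$, each atom has at most $s\theta^{-b}$ links. With $j=b^2$, this type has at most $n(s/\theta)^{bj}\le ne^{\kappa j^2}$ members.
- (iii) This type has at most $Ns^r\le e^{\kappa r^2}$ members. Indeed, $\ln N\le r^2/b^4\le\kappa r^2/2$ and $r\ln s\le\kappa br\le\kappa r^2/2$.

Hence at most $3ne^{\kappa j^2}$ candidates have size $j$.

**Step 3: errors are rare.** Call a candidate of size $j$ *misjudged* in either of two cases: it is monochromatic and fails, or no color occupies a $1-\beta/4$ fraction of it and it passes.

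In the second case, some tested split has no color on both sides. If a color class has at least $\beta j/4$ atoms, separate that class. Otherwise collect classes until their total first reaches $\beta j/4$; this total is below $j/2$.

Each tested split has at least $\beta j^2/8$ crossing pairs. The candidates are fixed before the view is read, so Hoeffding's inequality bounds the probability of misjudgment by
$$2^je^{-\beta^3j^2/16}\le e^{-3\kappa j^2}.$$
The expected total size of the misjudged candidates in a round is at most
$$3n\sum_{j\ge b}je^{-2\kappa j^2}\le3n\sum_{j\ge b}j\theta^{2j}\le n\theta.$$

A chosen candidate that is not misjudged has a dominant color, to which Lemma 2 applies. The probability that any of its votes is wrong is at most $se^{-\beta^2b/32}\le se^{-2\kappa b}\le\theta$. Chosen candidates are disjoint, so those with a wrong vote have expected total size at most $n\theta$.

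Call candidates of either kind *faulty*, and let $Y$ be their total size over all rounds. Then $\mathbb EY\le2Rn\theta$. Since $\theta\le(sW)^{-12}$, Markov's inequality shows that
$$Y\le\frac n{16s^2W}\tag{4}$$
with probability at least $1-s^{-2}$. By (1), the complementary event contributes at most $\mathrm{Ref}$ to the expected cost. We assume (4) from now on. In every executed round $a>n/s^2$, so $Y\le a/16$.

Atoms of different colors are merged only inside faulty candidates. Every impure atom has such a merge in its history. Hence there are never more than $Y$ impure atoms.

**Step 4: every round makes progress.** A retiring round removes at least $a/2$ active atoms. In a merging round, the chosen candidates that are not faulty contain at least $a/4-Y\ge a/8$ atoms. One of size $j$ has at least $3j/4$ positive votes and gives at least $j/4$ merges.

So every round lowers $a$ by at least $a/32$. Since $e^{-R/32}\le s^{-2}$, at most $n/s^2$ atoms are active at the end.

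**Step 5: a retiring round has a cheap packing.** We claim that in such a round
$$c(y)\le8b^2\,\mathrm{Ref}.\tag{5}$$
Consider the moment just before the last increase of $y$. At least $a/2$ active atoms are not yet tight. Delete from them the atoms of $M$, the atoms of this round's misjudged candidates, and the impure atoms. The remaining collection $\mathcal P$ has at least $a/2-a/4-2Y\ge a/8$ atoms.

The collection $\mathcal P$ contains no monochromatic candidate. Such a candidate would not be misjudged, so it would pass. It would also be disjoint from $M$, contradicting maximality.

By Step 1(a), some monochromatic local set $T\subseteq\mathcal P$ has $c(T)/|T|\le8\,\mathrm{Ref}/a$. It contains no candidate. By type (iii), $|T|<r$. By type (ii), each of its atoms has fewer than $b^2-1$ links inside $T$. We can therefore choose $T'\subseteq T$ with no linked pair and $|T'|\ge|T|/b^2$.

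Tight sets stay tight, so at the moment considered $T'$ has no tight subset:

- Its single atoms are not tight, by the choice of $\mathcal P$.
- A tight subset with between 2 and $b-1$ atoms would contain a linked pair.
- A larger tight subset would be a candidate of type (i).

Thus $T'$ was eligible at every step of the packing. Every selected set therefore has cost per atom at most $c(T')/|T'|\le8b^2\,\mathrm{Ref}/a$. Since $\sum_Ty_T|T|\le a$, this proves (5).

**Step 6: rounding.** Let $\mathcal V$ be the final set of atoms. Each has at most $2^R$ clients, and so costs at most $W$ as a singleton. By (1) and (4), $YW\le\mathrm{Ref}$. Step 1(a) then gives $\mathrm{LP}(\mathcal V)\le2\,\mathrm{Ref}$.

Retired atoms never change. Let $U$ be the set retired in some round. Intersecting the sets of that round's packing with $U$ gives a $\theta$-spread fractional partition of $U$. Since $W\sqrt{2s\theta/q}=1/s$, Lemma 6 and (5) give
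$$\mathbb E\,\mathrm{LP}(U_q)/q\le8b^2\,\mathrm{Ref}+|U|/s.$$
By Steps 1(b) and 4, the atoms still active have total singleton cost at most $\mathrm{Ref}+n/s+YW\le3\,\mathrm{Ref}$. Subadditivity of $\mathrm{LP}$ yields
$$\mathbb E\,\mathrm{LP}(\mathcal V_q)/q\le(8b^2R+4)\,\mathrm{Ref}.$$

Apply Theorem 2 with $A=2\,\mathrm{Ref}$ and $B=(8b^2R+4)\,\mathrm{Ref}$. Its additive term is $O(n/s)=O(\mathrm{Ref})$. The expected cost is
$$O(\log(bR))\cdot\mathrm{Ref}=O(\log(1/\gamma)+\log\log s)\cdot\mathrm{Ref}.$$

**Running time.** There are at most $2N(s+1)^r$ local sets of size at most $r$. Each packing step makes a new one tight, and each test examines at most $2^r$ splits. The rounds therefore take time polynomial in the input size and $s^r$, where $r\ln s=O(\gamma^{-12}(\log s)^9\sqrt{\log N})$.

The LPs of Algorithm 2 can be solved in polynomial time by the ellipsoid method. A vector $w\ge0$ is dual feasible exactly when two conditions hold. First, $w_u\le p(u)$ for every atom $u$. Second, for every facility $i$, the $s$ largest values of $(w_u-d'(i,u))^+$ sum to at most $f_i$. Both conditions give violated constraints directly. □

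## I PROOF OF THEOREM 1

If $\gamma\le1/N$, the greedy $O(\log N)$-approximation (Hochbaum, 1982) suffices. Otherwise run Algorithm 1, whose views have total weight $\gamma/8$. Solve its sparse instances as follows.

*Case $\gamma\ge(\ln N)^{-1/30}$.* Run Algorithm 3 on each instance. The instances involve disjoint sets of pairs, so the total weight used on any pair is at most $\gamma/4$, as Lemma 1 requires. Here $s=(\log N)^{O(1)}$, and
$$\gamma^{-12}(\log s)^9\sqrt{\log N}\le(\log N)^{0.9+o(1)}.$$
The running time is therefore polynomial. Each instance has expected cost $O(\log(1/\gamma)+\log\log\log N)\cdot\mathrm{Ref}$.

*Case $\gamma<(\ln N)^{-1/30}$.* Here $s=\gamma^{-O(1)}$. Run Algorithm 2 directly, with single clients as atoms. Step 1(a) of Appendix H gives $\mathrm{LP}(V)\le\mathrm{Ref}$, and (1) gives $\mathbb E\,\mathrm{LP}(V_q)\le qs^2\,\mathrm{Ref}$. Theorem 2 with $W=s$ and $\varepsilon=s^{-2}$ bounds the expected cost by $O(\log s)\cdot\mathrm{Ref}=O(\log(1/\gamma))\cdot\mathrm{Ref}$.

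On the success event of Lemma 4, summing over the instances gives the claimed bound. Return the cheaper of this solution and the greedy solution. The failure event then adds only $O(N^{-4}\log N)\cdot\mathrm{OPT}$ to the expectation. □

## J PROOF OF THEOREM 4

Put $c_2=c_0/40$ and $c_3=4c_1$, and suppose such an algorithm exists. Take an instance from Lemma 7. Add empty sets until its size is $N=\lceil m^{3/x}\rceil$ in case 1, or $N=\lceil\exp(m^{3/x})\rceil$ in case 2. For large $m$ we then have $m^{-4}\le\gamma\le m^{-3}$.

Run the algorithm with an independent fair sign as the answer for each pair. Accept if it returns a cover with fewer than $c_0k\ln m$ sets. Unsatisfiable formulas are never accepted.

For a satisfiable formula, consider a genuine oracle with error probability exactly $\alpha$. With that oracle the expected cost is at most $4c_2k\ln m$, so acceptance has probability at least $9/10$. The fair signs are within total variation distance $\gamma m^2\le1/m$ of this oracle. Hence the simulation accepts with probability at least $2/3$.

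In case 1 the simulation takes polynomial time. In case 2 it takes time $\exp(O(m^{3/x}))\le\exp(O(v^{3/4}))$, contradicting randomized ETH. □

## K PROOF OF THEOREM 5

Take an instance from Lemma 7, where we may assume $k\le m$. Add $k$ disjoint blocks $Q_1,\dots,Q_k$, each of $\lceil m/\alpha\rceil$ new elements. Replace every set $S$ by the $k$ sets $S\cup Q_t$. The new instance has size $N\le m^3$ for large $m$. Every cover of it gives a cover of the original instance that is no larger.

Predict label $t$ for the elements of $Q_t$, and label 1 for all original elements. If the formula is satisfiable, the new optimum is exactly $k$ and uses one set for each block. Both the $t$-th cluster and the $t$-th predicted class then contain $Q_t$ and have at most $|Q_t|+m$ elements. Since $|Q_t|\ge(1-\alpha)(|Q_t|+m)$, the prediction is valid.

An algorithm with expected ratio $c_2\ln N$ would thus return fewer than $c_0k\ln m$ sets with probability at least $9/10$. For an unsatisfiable formula no such cover exists. This places 3-SAT in BPP. □
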